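# PIECEWISE LINEAR VERSUS NONLINEAR RULES FOR MIXTURE NORMAL PRIORS

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-variate normal mean is estimated under squared error loss, with the prior known to lie in a family Γ of scale mixtures of $\mathcal{MVN}_p(0,\tau I)$ distributions. The best linear rule can be arbitrarily worse than the Γ-minimax rule. We ask how many linear rules are enough when the data may choose among them.

With $K$ linear rules, the supremum of the ratio of Γ-minimax risks over all dimensions and all such families is exactly $\sec^2(\pi/2K)$. This guarantee is met by using $K$ universal slopes on concentric shells. If Γ is restricted to a single prior, the supremum is $1+(1+o(1))\pi^2/(12K^2)$ as $K\to\infty$.

We also treat prior covariance $\tau\Psi$, where Ψ has $m$ distinct eigenvalues. The supremum over $p$, Ψ and Γ is then infinite for $K\le m$ and equals 2 for $m<K\le 2m$. For fixed $m$ and large $K$, it exceeds 1 by a term of exact order $K^{-2/m}$.

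**Key Words:** Γ-minimax, scale mixture of normals, piecewise linear rule, monotone likelihood ratio.

**AMS subject classification:** 62C20.

## 1 Introduction

A statistician with partial prior information may prefer a simple rule to the exact Γ-minimax rule, which is rarely available in closed form. The preference is easiest to defend when its cost is bounded by a constant that does not depend on the prior information. For normal scale mixtures, linear rules have no such constant. We determine how much nonlinearity is needed to obtain one.

The model is

$$X|\theta\sim\mathcal{MVN}_p(\theta,I),\qquad \theta|\tau\sim\mathcal{MVN}_p(0,\tau I),\qquad \tau\sim G\in\mathcal G. \tag{1}$$

Here $\mathcal G$ is any family of distributions on $[0,\infty)$ with a member other than the point mass at 0, and Γ is the induced family of priors. No moments of τ are assumed. Write $r(t,\delta)=E(\|\delta(X)-\theta\|^2\mid\tau=t)$ and $r(G,\delta)=\int r(t,\delta)\,dG(t)$.

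Call a measurable rule δ *$K$-piece linear* if there are matrices $A_1,\dots,A_K$ such that $\delta(x)\in\{A_1x,\dots,A_Kx\}$ for every $x$. The matrices and the regions on which they are used are unrestricted. Let $\mathcal D_K$ be the set of these rules, and put

$$r_\Gamma=\inf_\delta\sup_{G\in\mathcal G}r(G,\delta),\qquad r_K=\inf_{\delta\in\mathcal D_K}\sup_{G\in\mathcal G}r(G,\delta),\qquad \rho_K=\frac{r_K}{r_\Gamma}.$$

Vidakovic and DasGupta (1991) studied $K=1$. When $\sup_{\mathcal G}E\tau<\infty$, they proved

$$\rho_1\le \frac{\sup_{\mathcal G}\frac{E\tau}{1+E\tau}}{\sup_{\mathcal G}E\frac{\tau}{1+\tau}}. \tag{2}$$

This bound is free of $p$ but depends on $\mathcal G$. Our main result is

$$\sup_{p,\,\mathcal G}\rho_K=\sec^2\frac{\pi}{2K},\qquad K=1,2,\dots, \tag{3}$$

where $\sec^2(\pi/2)=\infty$. For example, a rule that reports $0$, $X/2$ or $X$ according to the size of $\|X\|$ can always be brought within a factor $4/3$ of any given rule. Only its two thresholds need to be chosen.

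The best known constant of this kind concerns the bounded normal mean. Donoho, Liu and MacGibbon (1990) showed that linear rules are within a factor 1.25 of minimax in that problem, and more generally over orthosymmetric quadratically convex sets. They obtained the factor 4.44 for truncated series rules. Dhillon, Foster, Kakade and Ungar (2013) showed that a spectral cutoff has at most 4 times the risk of a fixed ridge rule. The value 2 that (3) takes at $K=2$ is familiar from the comparison of ideal selection with ideal shrinkage, $\min(1,t)\le 2t/(1+t)$ (cf. Donoho and Johnstone (1994)). That comparison is between oracles, whereas (3) compares actual rules and has no remainder term. Particular piecewise linear or affine rules were studied by Efron and Morris (1971) and Erkmen and Goyal (2008). We know of no earlier determination of the best ratio for a given number of pieces.

Several of our tools come from elsewhere. The slope used for a single interval of variances corresponds to the minimax ratio rule of Eldar and Merhav (2005). Approximation of a Bayes risk curve by finitely many tangents appears, for testing, in Varshney and Varshney (2014). Randomization is removed by the method of Karlin and Rubin (1956) in Section 3, and by that of Dvoretzky, Wald and Wolfowitz (1951) in Section 5.

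## 2 Preliminaries

### 2.1 A Risk Identity

For $t\ge0$ and real $a$, put

$$\beta(t)=\frac{t}{1+t},\qquad \ell_a(t)=a^2+(1-a)^2t=\beta(t)+(1+t)(a-\beta(t))^2. \tag{4}$$

Thus $p\,\ell_a(t)$ is the risk of $aX$, and $\ell_a\ge\beta$. Let $\phi_{p,t}$ be the $\mathcal{MVN}_p(0,tI)$ density. We write $E_t$ for expectation given $\tau=t$, and $P^*_t$, $E_t^*$ for probability and expectation under the density

$$\frac{\|x\|^2}{p(1+t)}\,\phi_{p,1+t}(x).$$

Given $X$ and $\tau=t$, the vector θ has mean $\beta(t)X$ and covariance $\beta(t)I$. Hence

$$r(t,\delta)=p\beta(t)+E_t\|\delta(X)-\beta(t)X\|^2. \tag{5}$$

In particular $r_\Gamma>0$, and the rule $X$ shows that $r_\Gamma\le p$.

**Lemma 2.1** *A rule $\delta_w(x)=w(x)x$, with $w$ real valued, has risk*

$$r(t,\delta_w)=p\,E_t^*\,\ell_{w(X)}(t). \tag{6}$$

*For every rule δ there is a $w$ with values in $[0,1]$ such that $r(t,\delta_w)\le r(t,\delta)$ for all $t\ge0$.*

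**Proof:** Formula (6) follows from (4) and (5). For the second assertion, let $w(x)x$ be the projection of $\delta(x)$ onto the segment $[0,x]$. This segment contains every $\beta(t)x$, so the projection does not increase (5). □

We also use the risk of the James–Stein rule $\delta^{JS}(x)=(1-(p-2)/\|x\|^2)x$. For $p\ge3$ it is

$$r(t,\delta^{JS})=p\beta(t)+2(1-\beta(t))\le p\beta(t)+2; \tag{7}$$

see Efron and Morris (1973).

### 2.2 Slopes and Angles

Variances are most conveniently measured by the angle $\psi=\arctan\sqrt t$, for which $\beta(t)=\sin^2\psi$. For $0<\psi<\pi/2$, the ratio $\ell_a(t)/\beta(t)$ equals

$$h_a(\psi)=\frac{a^2}{\sin^2\psi}+\frac{(1-a)^2}{\cos^2\psi}.$$

**Lemma 2.2** *For $0<\psi<\psi'<\pi/2$ and every real $a$,*

$$\max\{h_a(\psi),h_a(\psi')\}\ge\sec^2(\psi'-\psi),\qquad \int_\psi^{\psi'}h_a\ge\tan(\psi'-\psi).$$

**Proof:** By the Cauchy–Schwarz inequality,

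$$Q:=\frac{a^2}{\sin\psi\sin\psi'}+\frac{(1-a)^2}{\cos\psi\cos\psi'}\ge\frac1{\cos(\psi'-\psi)}.$$

The integral equals $Q\sin(\psi'-\psi)$, which proves the second inequality. For the first, note that

$$\sin\psi\cos\psi\;h_a(\psi)+\sin\psi'\cos\psi'\;h_a(\psi')=Q\sin(\psi+\psi'),$$

and that the two weights on the left add up to $\sin(\psi+\psi')\cos(\psi'-\psi)$. □

Now fix $K\ge1$ and $0\le t_-<t_+\le\infty$. Divide the corresponding range of angles equally:

$$\Delta=\frac{\arctan\sqrt{t_+}-\arctan\sqrt{t_-}}{K},\qquad \alpha_j=\arctan\sqrt{t_-}+j\Delta,\qquad t_j=\tan^2\alpha_j, \tag{8}$$

for $0\le j\le K$. Suppose that $\Delta<\pi/2$, put $\kappa=\sec^2\Delta$, and define

$$a_j=\frac{\sin\alpha_{j-1}\sin\alpha_j}{\cos\Delta},\qquad\text{so that}\qquad 1-a_j=\frac{\cos\alpha_{j-1}\cos\alpha_j}{\cos\Delta}. \tag{9}$$

Then $0\le a_1<\dots<a_K\le1$. Substitution in (4) gives

$$\ell_{a_j}(t)=\kappa\beta(t)\quad\text{at } t=t_{j-1},\text{ and at } t=t_j \text{ if } t_j<\infty. \tag{10}$$

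Let $y_j=(1-a_j)^2$, and for $j<K$ let $d_j=y_j-y_{j+1}>0$. By (10), consecutive lines cross at $t_j$, so

$$\ell_{a_{j+1}}(t)-\ell_{a_j}(t)=d_j(t_j-t). \tag{11}$$

For $w\in[0,1]$ and $j<K$, let $q_j(w)$ be the number $(y_j-\kappa(1-w)^2)/d_j$ truncated to $[0,1]$. Each $q_j$ is nondecreasing in $w$, and $q_1\ge\dots\ge q_{K-1}$. With $U$ uniform on $(0,1)$, define a random index

$$J(w)=1+\#\{j:q_j(w)>U\}.$$

It is nondecreasing in $w$, and $P(J(w)>j)=q_j(w)$.

**Lemma 2.3** *For all $w\in[0,1]$ and all finite $t\in[t_-,t_+]$,*

$$E^U\ell_{a_{J(w)}}(t)=\ell_{a_1}(t)+\sum_{j<K}d_j(t_j-t)\,q_j(w)\le\kappa\,\ell_w(t). \tag{12}$$

**Proof:** The equality follows from (11). Both sides of the inequality are affine in $t$, and the right side has slope $y=\kappa(1-w)^2$. We use (10) and $\beta\le\ell_w$ in three cases.

If $y_{j+1}\le y\le y_j$ for some $j$, then $J\in\{j,j+1\}$ and the left side also has slope $y$. The inequality holds at $t_j$, hence everywhere.

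If $y\ge y_1$, then $J=1$. The inequality holds at $t_0$ and the left side has the smaller slope, so it holds for $t\ge t_0$.

If $y<y_K$, then $y_K>0$, so $t_K$ is finite, and $J=K$. The inequality holds at $t_K$ and the left side has the larger slope, so it holds for $t\le t_K$. □

### 2.3 Matrices in High Dimension

The next lemma lets us replace matrices by scalars in lower bounds. For an $n\times n$ matrix $B$, let $a(B)$ be $n^{-1}\mathrm{tr}\,B$ truncated to $[0,1]$.

**Lemma 2.4** *Let $Z\sim\mathcal{MVN}_n(0,I)$ and $\eta>0$. As $n\to\infty$,*

$$P\Big(\|(B-bI)Z+v\|^2<n\big[(a(B)-b)^2-\eta\big]\Big)\to0,$$

*uniformly in $B$, $v\in\mathbb R^n$ and $b\in[0,1]$.*

**Proof:** Put $Y=(B-bI)Z+v$ and $d=|a(B)-b|\le1$. Let $\sigma^2=E\|Y\|^2=\|B-bI\|_F^2+\|v\|^2$.

Suppose first that $\sigma^2\ge n^{3/2}$. For $V\sim\mathcal N(\mu,s^2)$ and $u>0$,

$$Ee^{-uV^2}=(1+2us^2)^{-1/2}e^{-u\mu^2/(1+2us^2)}\le(1+2uEV^2)^{-1/2}.$$

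Multiplying along the principal axes of $Y$, with $u=1/n$, gives

$$P(\|Y\|^2\le n)\le e\,(1+2\sigma^2/n)^{-1/2}\le 2n^{-1/4}.$$

Suppose next that $\sigma^2<n^{3/2}$. The variable $Z'Y/n$ has a mean of absolute value at least $d$, and variance at most $2\sigma^2/n^2\le2n^{-1/2}$. So, with probability tending to 1 uniformly, $|Z'Y|/n\ge d-\eta/4$ and $\|Z\|\le(1+\eta/4)\sqrt n$. On this event $\|Y\|/\sqrt n\ge d-\eta/2$, and therefore $\|Y\|^2/n\ge d^2-\eta$. □

Given $\tau=t$, we have $X=\sqrt{1+t}\,Z$. Apply the lemma simultaneously to the $K$ matrices of a rule $\delta\in\mathcal D_K$, and use (4) and (5). For fixed $K$, as $p\to\infty$,

$$r(t,\delta)\ge p\Big(\min_{j\le K}\ell_{a(A_j)}(t)-o(1)\Big), \tag{13}$$

uniformly in $\delta\in\mathcal D_K$ and in $t$ from a bounded set.

## 3 Main Results

Assume model (1) and squared error loss.

**Theorem 3.1** *Let $K\ge1$ and $0\le t_-<t_+\le\infty$, and define Δ by (8).*

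*(a) Suppose $\Delta<\pi/2$. For every $p$ and every rule δ, there are radii $0=c_0\le c_1\le\dots\le c_K=\infty$ such that the rule*

$$\delta_K(x)=a_jx\quad\text{for } c_{j-1}<\|x\|\le c_j,$$

*with the slopes (9), satisfies*

$$r(t,\delta_K)\le\sec^2\!\Delta\;\,r(t,\delta)\quad\text{for all finite } t\in[t_-,t_+]. \tag{14}$$

*Consequently $\rho_K\le\sec^2\Delta$ for every family $\mathcal G$ supported in $[t_-,t_+]$.*

*(b) If $t_-=0$, the supremum of $\rho_K$ over all $p$ and all such families equals $\sec^2\Delta$. In particular, (3) holds.*

**Proof: (a) Construction of $\delta_K$**

By Lemma 2.1 we may assume that $\delta(x)=w(x)x$ with $0\le w\le1$. Put $Q_j(x)=q_j(w(x))$. By (6) and (12), for finite $t\in[t_-,t_+]$,

$$p\Big(\ell_{a_1}(t)+\sum_{j<K}d_j(t_j-t)\,E^*_tQ_j\Big)\le\kappa\,r(t,\delta). \tag{15}$$

Regard $Q_j$ as a test of $\tau\le t_j$ against $\tau>t_j$. Choose $c_j\in[0,\infty]$ so that

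$$P^*_{t_j}(\|X\|>c_j)=E^*_{t_j}Q_j.$$

We claim that for every $t\ge0$,

$$(t-t_j)\big(P^*_t(\|X\|>c_j)-E^*_tQ_j\big)\ge0. \tag{16}$$

If $c_j=\infty$, then $Q_j=0$ almost everywhere and (16) is trivial. Otherwise write $dP^*_t/dP^*_{t_j}=\Lambda(\|x\|)$. The function Λ increases if $t>t_j$ and decreases if $t<t_j$. Thus

$$(t-t_j)\big(\mathbf 1(\|x\|>c_j)-Q_j(x)\big)\big(\Lambda(\|x\|)-\Lambda(c_j)\big)\ge0,$$

and integration under $P^*_{t_j}$ gives (16).

The radii were chosen under different distributions, so their order must be checked. For $j\le K-2$, (16) and $Q_j\ge Q_{j+1}$ give

$$P^*_{t_{j+1}}(\|X\|>c_j)\ge E^*_{t_{j+1}}Q_j\ge E^*_{t_{j+1}}Q_{j+1}=P^*_{t_{j+1}}(\|X\|>c_{j+1}).$$

Hence $c_j\le c_{j+1}$, and $\delta_K$ is well defined. By (6) and (11),

$$r(t,\delta_K)=p\Big(\ell_{a_1}(t)+\sum_{j<K}d_j(t_j-t)\,P^*_t(\|X\|>c_j)\Big).$$

By (16), this is at most the left side of (15), which proves (14). Integrate with respect to $G$, take the supremum over $\mathcal G$, and then take the infimum over δ. The result is $r_K\le\kappa\, r_\Gamma$.

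**(b) Lower bound on $\rho_K$**

Let $t_-=0$ and $0<\Delta'<\Delta$. Choose angles $\psi_l=\psi_0+l\Delta'$, $0\le l\le K$, in the open interval $(0,\arctan\sqrt{t_+})$. Put $b_l=\sin^2\psi_l$. Let $G_l$ place mass $b_0/b_l$ at $\tan^2\psi_l$ and the remaining mass at 0, and take $\mathcal G=\{G_0,\dots,G_K\}$.

Every member has $E\beta(\tau)=b_0$, so (7) gives $r_\Gamma\le pb_0+2$. On the other hand, (13) shows that, uniformly in $\delta\in\mathcal D_K$,

$$\max_l r(G_l,\delta)\ge pb_0\Big(\max_l\min_j h_{a(A_j)}(\psi_l)-o(1)\Big).$$

There are $K+1$ angles and only $K$ matrices, so two angles share a minimizing index $j$. By Lemma 2.2, the maximum on the right is at least $\sec^2\Delta'$. Therefore $\liminf_{p\to\infty}\rho_K\ge\sec^2\Delta'$. Let $\Delta'\uparrow\Delta$. □

Table 1 gives the constants and slopes when τ is unrestricted.

| $K$ | $\sec^2(\pi/2K)$ | slopes (9) |
|---|---|---|
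| 2 | 2 | 0, 1 |
| 3 | 1.3333 | 0, 0.5, 1 |
| 4 | 1.1716 | 0, 0.293, 0.707, 1 |
| 5 | 1.1056 | 0, 0.191, 0.5, 0.809, 1 |
| 6 | 1.0718 | 0, 0.134, 0.366, 0.634, 0.866, 1 |

Table 1.

**Remark 3.1:** The vector $v$ in Lemma 2.4 is arbitrary. Hence (3) is unchanged if the pieces may be affine.

**Remark 3.2:** Part (b) lets the matrices depend on $\mathcal G$ and uses $p\to\infty$. We do not determine the supremum of $\rho_K$ for fixed $p$. If $K$ scalar slopes must be chosen before $\mathcal G$ is known, however, then $\sec^2(\pi/2K)$ is optimal in every dimension. Indeed, for any slopes $u_1,\dots,u_K$, formula (6) gives $r(t,\delta)\ge p\min_j\ell_{u_j}(t)$. The pigeonhole argument above then applies to families consisting of one point mass.

**Remark 3.3:** No finite constant holds for arbitrary priors. Take $p=1$ and $\theta=\pm M$ with equal probabilities, and let $M\to\infty$. The Bayes risk tends to 0. For fixed $h>0$, however, $P(|aX-\theta|\le h)\le 2h+o(1)$ uniformly in $a$, as one sees by treating $|a|\ge1/2$ and $|a|<1/2$ separately. Taking $h=1/(4K)$ shows that the risk of every $K$-piece linear rule stays bounded away from 0.

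The families in part (b) contain several priors. This is essential for large $K$: when the prior is known, the worst excess risk is asymptotically one third as large.

**Theorem 3.2** *Let $C_K^{B}$ be the supremum of $\rho_K$ over all $p$ and all one-element families $\mathcal G=\{G\}$. Then*

$$C_K^{B}\ge\frac{\tan(\pi/2K)}{\pi/2K}\quad\text{for all } K,\qquad C_K^{B}=1+(1+o(1))\frac{\pi^2}{12K^2}\quad\text{as }K\to\infty.$$

**Proof: (a) Lower bound**

Fix $0<\eta<\pi/4$ and put $\Theta=\pi/2-2\eta$. Let $\arctan\sqrt\tau$ have density $c/\sin^2\psi$ on $[\eta,\pi/2-\eta]$. Then $E\beta(\tau)=c\Theta$, and (7) gives $r_\Gamma\le pc\Theta+2$. By (13), uniformly in $\delta\in\mathcal D_K$,

$$r(G,\delta)\ge pc\Big(\int_\eta^{\pi/2-\eta}\min_jh_{a(A_j)}(\psi)\,d\psi-o(1)\Big).$$

The functions $\ell_a$ are affine. The range of integration therefore splits into at most $K$ intervals, on each of which one index attains the minimum. By Lemma 2.2 and convexity of the tangent, the integral is at least $K\tan(\Theta/K)$. Let $p\to\infty$ and then $\eta\to0$.

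**(b) Upper bound**

Let $w(x)=E(\beta(\tau)\mid X=x)\in(0,1)$, and write $w=\sin^2\psi$. Since $\ell_a(t)/(1+t)=\beta(t)(1-a)^2+(1-\beta(t))a^2$, conditioning on $X$ shows that a rule $a(x)x$ has Bayes risk

$$E\,\|X\|^2\big[w(1-a)^2+(1-w)a^2\big]=E\,\|X\|^2w(1-w)\,h_a(\psi).$$

By Lemma 2.1, $r_\Gamma=E\|X\|^2w(1-w)$. For a finite set $\mathcal A$ of slopes, put $e_{\mathcal A}(\psi)=\min_{a\in\mathcal A}h_a(\psi)-1$. If $\mathcal A$ is a random set of at most $K$ slopes, averaging over it gives

$$\rho_K-1\le\sup_\psi E\,e_{\mathcal A}(\psi).$$

Fix $0<\eta<\pi/4$ and put $D=(\pi/2+4\eta)/(K-3)$, with $K$ so large that $0<D<\eta$. Shift the lattice $D\mathbb Z$ uniformly at random, and include in $\mathcal A$ the slope $\sin^2\alpha$ for each lattice point $\alpha\in[0,\pi/2]$. Add the slopes (9) for each of the angular ranges $[0,\eta]$ and $[\pi/2-\eta,\pi/2]$, divided into $\lceil2\eta/D\rceil$ parts. Then $\#\mathcal A\le K$.

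On the two end ranges, Lemma 2.3 with $w=\beta(t)$ gives $e_{\mathcal A}\le\tan^2(D/2)$, which is at most $D^2/3$ for large $K$. In the middle range, the nearest lattice point is $\psi+s$ with $s$ uniform on $[-D/2,D/2]$, and

$$e_{\mathcal A}(\psi)\le\frac{(\sin^2(\psi+s)-\sin^2\psi)^2}{\sin^2\psi\cos^2\psi}=\frac{4\sin^2\!s\,\sin^2(2\psi+s)}{\sin^22\psi}\le4s^2\Big(1+\frac D{\sin2\eta}\Big)^2.$$

Since $E(4s^2)=D^2/3$, we obtain $\limsup_K K^2(C_K^{B}-1)\le(\pi/2+4\eta)^2/3$. As $\eta\to0$ this tends to $\pi^2/12$, matching part (a). □

## 4 Examples

**Example 4.1:** For Poisson hyperpriors with means tending to 0, Vidakovic and DasGupta (1991) found that the bound (2) tends to 2. For multivariate $t$ priors with 3 degrees of freedom it reaches about 1.47, and for Cauchy priors it does not apply. Theorem 3.1 covers all these families, and any union of them. In every dimension, three pieces give a ratio of at most $4/3$, and sixteen give a ratio below 1.01.

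**Example 4.2:** Let $\tau=1$ with probability $1-\epsilon$ and $\tau=t$ with probability ε, where $1\le t\le T$. The bound (2) tends to $2/(1+\epsilon)$ as $T\to\infty$. Take $t_-=1$, $t_+=\infty$ and $K=2$, so that $\Delta=\pi/8$. Rules of the form

$$\delta_2(x)=\begin{cases}x/\sqrt2,&\|x\|\le c,\\ x,&\|x\|>c,\end{cases}$$

give $\rho_2\le4-2\sqrt2<1.172$ for all ε, $T$ and $p$.

**Example 4.3:** Let $p\ge3$ and $K\ge2$, and apply Theorem 3.1(a) to the James–Stein rule. We obtain one $K$-piece rule, requiring no prior information, with

$$r(t,\delta_K)\le\sec^2\Big(\frac\pi{2K}\Big)\,\frac{pt+2}{1+t}\quad\text{for all } t\ge0.$$

Under $P^*_t$, the variable $\|X\|^2/(1+t)$ is $\chi^2_{p+2}$. Each radius is therefore found from a one-dimensional integral and a chi-square quantile.

## 5 Generalization

Keep the loss, and replace (1) by

$$X|\theta\sim\mathcal{MVN}_p(\theta,I),\qquad\theta|\tau\sim\mathcal{MVN}_p(0,\tau\Psi),\qquad\tau\sim G\in\mathcal G. \tag{17}$$

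The known matrix Ψ is positive definite, with distinct eigenvalues $\lambda_1>\dots>\lambda_m$ of multiplicities $n_1,\dots,n_m$. Let $C_{K,m}$ be the supremum of $\rho_K$ over all $p$, all such Ψ, and all $\mathcal G$. Although τ is still one-dimensional, the number of pieces needed is governed by $m$.

Write $x=(x^{(1)},\dots,x^{(m)})$ along the eigenspaces, and put $\beta_i(t)=\beta(t\lambda_i)$. Formula (5) becomes

$$r(t,\delta)=\sum_i\Big(n_i\beta_i(t)+E_t\|\delta^{(i)}(X)-\beta_i(t)X^{(i)}\|^2\Big). \tag{18}$$

The monotone likelihood ratio is no longer available, so we need another way to remove randomization.

**Lemma 5.1** *Suppose a randomized rule reports $A_jx$ with probability $\pi_j(x)$, $1\le j\le K$. For every $\epsilon>0$ there is a rule in $\mathcal D_K$ whose risk differs from that of the randomized rule by at most ε at every θ.*

**Proof:** Put $g_{j,\theta}(x)=\|A_jx-\theta\|^2\phi_{p,1}(x-\theta)$. Since $A_jx-\theta=(A_j-I)x+(x-\theta)$, we have $\|\nabla g_{j,\theta}(x)\|\le M(1+\|x\|^2)$, with $M$ free of $j$ and θ.

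Enumerate the unit lattice cubes by $n=1,2,\dots$. Subdivide the $n$th into cubes so small that every $g_{j,\theta}$ oscillates by at most $\epsilon2^{-n}$ on each. Cut each small cube $V$ into slabs of volumes $\int_V\pi_j$, and use $A_j$ on the $j$th slab. The contribution of $V$ to the risk changes by at most $\epsilon2^{-n}\mathrm{vol}(V)$. These changes sum to at most ε. □

**Theorem 5.1** *Assume model (17).*

*(a) If $L\ge2$ is an integer and $K\ge\binom{L+m-1}{m}$, then $C_{K,m}\le\sec^2(\pi/2L)$.*

*(b) For all $K$ and $m$, $\;C_{K,m}\ge\sec^2\big(\pi/(2\lceil K/m\rceil)\big)$.*

*(c) Suppose every $n_i\ge2m+2$, and $\mathcal G=\{G\}$, where $G$ has at least $m+1$ support points. Then there is $c=c(\Psi,G)>0$ such that $\rho_K\ge1+cK^{-2/m}$ for all $K$.*

*Consequently, $C_{K,m}=\infty$ for $K\le m$, and $C_{K,m}=2$ for $m<K\le2m$. For fixed $m$, the difference $C_{K,m}-1$ is of exact order $K^{-2/m}$ as $K\to\infty$.*

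**Proof: (a) Upper bound**

Project $\delta(x)$ onto the compact convex set

$$\{(w_1x^{(1)},\dots,w_mx^{(m)}):1\ge w_1\ge\dots\ge w_m\ge0\}.$$

This set contains $(\beta_i(t)x^{(i)})_i$ for every $t$, so the projection does not increase (18). The resulting factors $w_i(x)$ are uniquely defined almost everywhere, and the risk is

$$\sum_iE_t\Big[\frac{\|X^{(i)}\|^2}{1+t\lambda_i}\,\ell_{w_i(X)}(t\lambda_i)\Big].$$

Use Lemma 2.3 with $L$ slopes, $t_-=0$ and $t_+=\infty$. Replace each $w_i$ by $a_{J(w_i)}$, with the same $U$ for all $i$. The risk is multiplied by at most $\sec^2(\pi/2L)$ at every $t$. The indices $J(w_i)$ are nonincreasing in $i$, so at most $\binom{L+m-1}{m}$ matrices occur. Apply Lemma 5.1 and let $\epsilon\to0$.

**(b) Widely separated eigenvalues**

For integers $R\ge2$ and $N\ge2$, take $\lambda_i=R^{-2i}$ and $n_i=NR^i$. For $u\in[0,1]^m$, define

$$f(t)=\sum_iR^i\beta_i(t),\qquad F_u(t)=\sum_iR^i\ell_{u_i}(t\lambda_i).$$

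Let $\delta\in\mathcal D_K$, let $A_j^{ii}$ be the $i$th diagonal block of $A_j$, and put $u^j=(a(A_j^{ii}))_{i\le m}$. Apply Lemma 2.4 to each of these $Km$ blocks, conditioning on the other components of $X$, which enter only through $v$. By (18), as $N\to\infty$,

$$r(t,\delta)\ge N\Big(\min_jF_{u^j}(t)-o(1)\Big) \tag{19}$$

for each fixed $t$, uniformly in δ.

Let $L=\lceil K/m\rceil$ and $0<\Delta'<\pi/2L$. Choose $\psi_l=\psi_0+l\Delta'$, $0\le l\le L$, in $(0,\pi/2)$. Let $\mathcal T$ consist of the points $t_{i,l}=R^{2i}\tan^2\psi_l$ with $1\le i\le m$ and $1\le l\le L$, together with $t_{1,0}$. For large $R$ these are $mL+1>K$ distinct points.

Put $f_0=\min_{\mathcal T}f$. For each $t\in\mathcal T$, include in $\mathcal G$ the distribution with mass $f_0/f(t)$ at $t$ and the remaining mass at 0. The James–Stein rule applied in each block gives $r_\Gamma\le Nf_0+2m$. Hence, by (19),

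$$C_{K,m}\ge\inf_{u^1,\dots,u^K}\,\max_{t\in\mathcal T}\,\min_j\frac{F_{u^j}(t)}{f(t)}. \tag{20}$$

As $R\to\infty$, we have $f(t_{i,l})=R^i(\sin^2\psi_l+O(1/R))$. Therefore, uniformly in $u$,

$$\frac{F_u(t_{i,l})}{f(t_{i,l})}\ge(1-O(1/R))\Big(h_{u_i}(\psi_l)+R\sum_{k>i}u_k^2\Big). \tag{21}$$

Two points $t_{i,l}$ and $t_{k,l'}$ of $\mathcal T$, with $i\le k$, share a minimizing vector $u$ in (20). There are three cases.

- If $i=k$, Lemma 2.2 shows that the last factor in (21) is at least $\sec^2\Delta'$ at one of the two points.
- If $i<k$ and $u_k>R^{-1/4}$, that factor exceeds $\sqrt R$ at the first point.
- If $i<k$ and $u_k\le R^{-1/4}$, note that $l'\ge1$, so $\psi_{l'}>\Delta'$. The factor at the second point is then at least $(1-R^{-1/4})^2\sec^2\Delta'$.

Let $R\to\infty$ and then $\Delta'\uparrow\pi/2L$.

**(c) A fixed prior**

Put $S=(\|X^{(i)}\|^2)_{i\le m}$. The Bayes rule $\delta_G$ has blocks $w_i(S)X^{(i)}$, where $w_i(s)=E(\beta_i(\tau)\mid S=s)$. Every rule satisfies

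$$r(G,\delta)-r_\Gamma=E\|\delta(X)-\delta_G(X)\|^2.$$

Up to normalization, the posterior of τ depends on $s$ only through the factor $\exp(\frac12\sum_is_i\beta_i(t))$. Thus

$$\frac{\partial w_i}{\partial s_k}=\tfrac12\,\mathrm{Cov}(\beta_i(\tau),\beta_k(\tau)\mid S=s).$$

A nontrivial linear combination of $1,\beta_1,\dots,\beta_m$ is a nonzero rational function with at most $m$ zeros. Since $G$ has at least $m+1$ support points, this Jacobian is positive definite. So $w$ is injective on $[1,2]^m$, and its Jacobian determinant is bounded away from 0 there. The density of $S$ is bounded on this cube. Hence the law of $w(S)$, restricted to the event $\Omega=\{S\in[1,2]^m\}$, has a bounded density.

Fix any matrix $A$, and let $\mu_i$ be a median of the eigenvalues of the symmetric part of $A^{ii}$. For every real $z$ there is a subspace of dimension at least $n_i/2\ge m+1$ on which

$$|y'(A^{ii}-zI)y|\ge|z-\mu_i|\,\|y\|^2.$$

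Hence $A^{ii}-zI$ has at least $m+1$ singular values that are at least $|z-\mu_i|$.

Given $S$, the directions of the blocks are independent and uniform. The projection of a uniform unit vector in $\mathbb R^{n_i}$ onto a subspace of dimension $m+1\le n_i-2$ has a bounded density. Choose the block maximizing $|w_i(S)-\mu_i|$ and condition on the other blocks. On Ω this gives, for $h>0$,

$$P\big(\|AX-\delta_G(X)\|\le h\mid S\big)\le M_1\min\Big\{1,\Big(\frac h{\|w(S)-\mu\|_\infty}\Big)^{m+1}\Big\}.$$

Integrating against the bounded density of $w(S)$ over $\mathbb R^m$, we get

$$P\big(\Omega,\ \|AX-\delta_G(X)\|\le h\big)\le M_2h^m,$$

where $M_1$ and $M_2$ depend only on Ψ and $G$.

We finish with the usual volume argument of quantization theory (see Graf and Luschgy (2000)). Choose $h$ so that $KM_2h^m=P(\Omega)/2$. Any $\delta\in\mathcal D_K$ is then farther than $h$ from $\delta_G$ with probability at least $P(\Omega)/2$. Thus $r_K-r_\Gamma\ge h^2P(\Omega)/2$, which proves (c).

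The assertions for $K\le2m$ follow from (b), together with (a) for $L=2$. The order $K^{-2/m}$ follows from (c), together with (a) for $L=\lfloor K^{1/m}\rfloor$, since $\binom{L+m-1}{m}\le L^m$. □

**Remark 5.1:** For $m=1$, parts (a) and (b) agree for all $K\ge2$ and recover (3). For $m\ge2$ and $K>2m$, the exact value of $C_{K,m}$ remains open.

## References

[1] DHILLON, P.S., FOSTER, D.P., KAKADE, S.M., AND UNGAR, L.H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* **14**; arXiv:1105.0875.

[2] DONOHO, D.L. AND JOHNSTONE, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425-455.

[3] DONOHO, D.L., LIU, R.C., AND MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416-1437.

[4] DVORETZKY, A., WALD, A., AND WOLFOWITZ, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* **22** 1-21.

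[5] EFRON, B. AND MORRIS, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *J. Amer. Statist. Assoc.* **66** 807-815.

[6] EFRON, B. AND MORRIS, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117-130.

[7] ELDAR, Y.C. AND MERHAV, N. (2005). Minimax MSE-ratio estimation with signal covariance uncertainties. *IEEE Trans. Signal Process.* **53** 1335-1347.

[8] ERKMEN, B.I. AND GOYAL, V.K. (2008). Beyond thresholding: analysis and improvements for deterministic parameter estimation. arXiv:0801.3490.

[9] GRAF, S. AND LUSCHGY, H. (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Math. **1730**, Springer.

[10] KARLIN, S. AND RUBIN, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* **27** 272-299.

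[11] VARSHNEY, K.R. AND VARSHNEY, L.R. (2014). Optimal grouping for group minimax hypothesis testing. *IEEE Trans. Inform. Theory* **60** 6511-6521.

[12] VIDAKOVIC, B. AND DASGUPTA, A. (1991). Linear versus nonlinear rules for mixture normal priors. *Technical Report* **91-46**, Department of Statistics, Purdue University.
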